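\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BT}{\mathcal{B}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{R^{cond}_{T,i}}
\newcommand{\Mb}{\overline M_T}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\plog}{\operatorname{polylog}(T/\delta)}
\newcommand{\dirac}{\boldsymbol{\delta}}

\title{Learning non-linear dynamical systems under time-varying switching\\ at the independent-sample rate}
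\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the prediction risk of least squares for each mode of a switched non-linear system observed along one trajectory. The switching rule may depend on time, on the state and on the previous mode, so the system need not have a stationary regime. If the noise is sub-gaussian with a bounded density, the risk in mode $i$ is at most the classical squared critical radius for $\mu_i$ \emph{independent} observations, where $\mu_i$ is the expected number of visits to the mode, plus a remainder that does not involve the complexity of the function class. For i.i.d.\ switching with mode probability $p_i$, trajectory length $T$ and mixing time $\tau$, the remainder of a stable system of fixed dimension is $1/(Tp_i)+\tau/T$ up to logarithms. We show that this order is optimal. The result improves a theorem of Wang and Tyagi, which requires i.i.d.\ switching and divides the sample size by a dependence parameter that can be of order $T^2$. The proof rests on a finite-sample change of measure from the transitions of one mode to an independent sample, and this inequality applies to every estimator.
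\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A system that alternates between several regimes is commonly modelled by the recursion
\begin{equation}\label{eq:model}
X_{t+1}=f^*_{s(t+1)}(X_t)+\varepsilon_{t+1},\qquad t=0,\dots,T-1,\quad X_0=0.
\end{equation}
Here $X_t\in\R^d$ is the state, $s(t)\in[K]:=\{1,\dots,K\}$ is the active mode, and the noise vectors $\varepsilon_t$ are i.i.d. A learner sees the states and modes of one trajectory and estimates the maps $f_i^*$ within a class $\F$.

\citet{WT26} bounded the prediction risk of empirical risk minimization (ERM) in this model when the modes are i.i.d.\ with probabilities $p_i$. Mode $i$ is then visited about $\mu_i=Tp_i$ times. Their critical radius, however, corresponds to $\mu_i/S$ observations, where $S$ is the squared norm of a dependency matrix, and $S$ is of order $T^2$ already for a stable Gaussian autoregression. Moreover, the modes of a controlled system are rarely i.i.d.: they follow schedules, persist, and react to the state. We ask whether $\mu_i$ visits along a trajectory are as useful as $\mu_i$ independent observations, for a general class and a general switching rule. When the noise has a bounded density, they are, up to a constant factor and a small additive term.

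\subsection{Contributions}
\begin{enumerate}
\item We allow the law of $s(t+1)$ to be any function of $(t,X_t,s(t))$. This includes i.i.d.\ and Markov switching, state feedback, hysteresis and all deterministic schedules. No invariant law is required.

\item For the estimator and the risk studied by \citet{WT26}, Theorem \ref{thm:erm} gives a bound of the form
\[
\text{risk in mode }i\ \le\ \big(\text{critical radius for $\mu_i$ independent observations}\big)^2+\widetilde O\Big(\frac{\Lambda\tau_i}{\mu_i}\Big).
\]
Here $\Lambda$ is the volume of the region occupied by the state, in units of the noise, and $\tau_i$ is the mixing time counted in visits to mode $i$. For i.i.d.\ switching, $\tau_i=1+p_i\tau$. The mixing time never multiplies the complexity of $\F$. The class need not be star-shaped, hypercontractive or totally bounded in the uniform norm, and it need not contain $f_i^*$.

\item Theorem \ref{thm:compare} splits the transitions of mode $i$ into three unordered samples. For each of them, an event that is sufficiently unlikely for independent data remains unlikely. Exponential deviation bounds for \emph{any} regression procedure therefore carry over to the trajectory (Corollary \ref{cor:any}).

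\item Theorem \ref{thm:lower} shows that the factor $\Lambda\tau_i$ is optimal in both results up to logarithms, even for i.i.d.\ switching.
\end{enumerate}
The bounded density is the one hypothesis that we add to those of \citet{WT26}, and Theorem \ref{thm:lower} shows that it cannot simply be removed. For a stable system, our bound on $\Lambda$ is polylogarithmic in $T$ but exponential in $d$, so the results are intended for moderate dimension.

\subsection{Related work}
\paragraph{Learning switched systems.}
Finite-sample guarantees are mostly for linear or affine modes; see \citet{Sattar21} for Markov jump systems and \citet{BST23} for online prediction in piecewise affine systems. \citet{FRR26} prove asymptotic normality of a nonparametric estimator under Markov switching. The closest work is \citet{WT26}. We take from it the model, the risk, the drift condition and the idea of localizing to a slowly growing ball.

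\paragraph{Learning non-linear models from dependent data.}
Blocking \citep{Yu94} reduces a mixing sample to an independent one, but divides its size by the mixing time. A loss of this kind can be unavoidable \citep{Nagaraj20}. \citet{ZT22} remove it from the leading term for hypercontractive classes. \citet{ZTPM24} do so for weakly sub-gaussian classes and stationary data, including misspecified problems. Both results assume a comparison of norms on the class, and their burn-in conditions multiply a dependence parameter by the complexity of the class. We assume a noise density instead, and the two quantities then separate completely.

\citet{BRS24} also work with bounded conditional densities and arbitrary classes, and they need no mixing. Their norm comparison concerns a tangent sequence rather than a new trajectory. It evaluates complexity on a sample from the dominating measure that is larger than the data by a factor of order $\Lambda\log T$.

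\paragraph{Comparing unordered samples with independent ones.}
\citet{PT15} introduced soft local times, which generate a Markov chain from a Poisson process. With this method, \citet{BGP18} compared the occupation field of a homogeneous chain with that of an i.i.d.\ sequence in total variation. They assume a compact state space and a H\"older transition density that stays within a constant smaller than one of the constant $1$. \citet{HNW24} bound the $\chi^2$-divergence between shuffled independent, non-identically distributed observations and an i.i.d.\ sample. Theorem \ref{thm:compare} gives a weaker, one-sided comparison, but it handles dependence and non-stationarity together and needs no smoothness or lower bound on the transition density.

\section{Problem setup and main results}\label{sec:setup}
Let $T\ge2$, let $s(0)$ be deterministic, and put $W_t=(X_t,s(t))$. The data follow \eqref{eq:model} with the following two specifications.
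\begin{itemize}
\item $\Prob(s(t+1)=j\mid W_0,\dots,W_t)=q_{t,j}(W_t)$ for measurable functions $q_{t,j}$, which the learner need not know. Switching is i.i.d.\ when $q_{t,j}\equiv p_j$.
\item $\varepsilon_{t+1}$ is a copy of a random vector $\varepsilon$, independent of $(W_0,\dots,W_t,s(t+1))$.
\end{itemize}
Thus $(W_t)$ is a Markov chain, in general not time-homogeneous. Fix a mode $i$ and let $\mathcal I_i=\{0\le t<T:s(t+1)=i\}$. Assume $\mu_i:=\E|\mathcal I_i|>0$, and define the design law
\[
\nu_i(A):=\frac1{\mu_i}\sum_{t=0}^{T-1}\Prob\big(X_t\in A,\ s(t+1)=i\big).
\]
We write $Q_i$ for the law of $(x,f_i^*(x)+\varepsilon)$, where $x\sim\nu_i$ is independent of $\varepsilon$. The estimator and its risk are
\begin{equation}\label{eq:erm}
\widehat f_i\in\arg\min_{f\in\F}\sum_{t\in\mathcal I_i}\|X_{t+1}-f(X_t)\|_2^2,\qquad
\risk(f):=\int\|f-f_i^*\|_2^2\,d\nu_i .
\end{equation}
This risk is the error per visit to mode $i$ on an independent test trajectory. For i.i.d.\ switching it equals the conditional risk of \citet{WT26}. As usual, we assume that a measurable minimizer exists and that the suprema below can be taken over countable subclasses. Unless stated otherwise, $C$ and the constants in $\lesssim$ are universal.

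\subsection{Preliminaries}
Fix $\delta\in(0,1/2)$. The following parameters exist for every system.

\begin{definition}[Mixing times]\label{def:mix}
Let
\[
\beta_{\rm mix}(k):=\max_{0\le t\le T-k}\E\big\|\Prob(W_{t+k}\in\cdot\mid W_t)-\Prob(W_{t+k}\in\cdot)\big\|_\TV .
\]
A mixing time is an integer $\tau\ge1$ with $\beta_{\rm mix}(k)\le2e^{-k/\tau}$ for $1\le k\le T$. Put $\bar q_t:=\sup_wq_{t,i}(w)$ for $t<T$ and $\bar q_t:=0$ for $t\ge T$. The mixing time of mode $i$ is
\[
\tau_i:=1+\max_{t\ge0}\,(\bar q_t+\dots+\bar q_{t+\tau-1}).
\]
\end{definition}

\begin{definition}[Localizing set]\label{def:loc}
$\BT\subset\R^d$ is a Borel set of finite volume with $\sum_{t=0}^{T-1}\Prob(X_t\notin\BT)\le\delta/2$. We write $\|g\|_i^2:=\int_{\BT}\|g\|_2^2\,d\nu_i$.
\end{definition}

\begin{assumption}[Bounded density]\label{ass:density}
$\varepsilon$ has a Lebesgue density $\varphi$ with $\varphi\le\bar\varphi<\infty$.
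\end{assumption}

\begin{assumption}[Sub-gaussian noise]\label{ass:subg}
$\E e^{\langle v,\varepsilon\rangle}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v\in\R^d$.
\end{assumption}

\begin{assumption}[Locally bounded envelope]\label{ass:env}
There is a measurable $F$ with $\|f(x)-f_i^*(x)\|_2\le F(x)$ for all $f\in\F$ and $x\in\R^d$, and $M_T:=\sup_{\BT}F<\infty$.
\end{assumption}

With a sufficiently large universal constant $C_0$, set
\begin{equation}\label{eq:D}
\Lambda:=\max\{1,\bar\varphi\operatorname{vol}(\BT)\},\qquad D_i:=C_0\,\Lambda\,\tau_i\log^3(T\Lambda/\delta).
\end{equation}
Set also $\Mb:=M_T+\sigma\sqrt{d+\log T}$ and $I_T:=\int_{\R^d\setminus\BT}F^2\,d\nu_i$. Some comments on these quantities follow.
\begin{itemize}
\item We always have $\tau_i\le1+\tau$. For i.i.d.\ switching, $\tau_i=1+p_i\min\{\tau,T\}$. For a deterministic schedule, $\tau_i-1$ is the largest number of visits to mode $i$ in $\tau$ consecutive steps.
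\item $D_i$ does not involve $\F$, and $K$ does not appear in it. The term $I_T$ is the envelope term of \citet{WT26}, normalized per visit.
\item Stability is only needed to bound $\Lambda$, $I_T$ and $\tau$. Let $V(x)=\exp(\alpha\|x\|_2^2)$ with $\alpha>0$. The \emph{drift condition} holds if, for some $\rho\in(0,1)$ and $B<\infty$,
\begin{equation}\label{eq:drift}
\sum_{j=1}^Kq_{t,j}(x,l)\,\E V(f_j^*(x)+\varepsilon)\le\rho V(x)+B\qquad\text{for all }t,x,l.
\end{equation}
For i.i.d.\ switching this is the condition of \citet{WT26}. It holds for all switching rules at once if each mode satisfies $\E V(f^*_j(x)+\varepsilon)\le\rho V(x)+B$.
\end{itemize}

\begin{claim}\label{cl:stab}
Let $C_{\rho,B}=1+B/(1-\rho)$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:drift}, the centered ball of radius $R_T=\sqrt{(2/\alpha)\log(2TC_{\rho,B}/\delta)}$ is a localizing set. For this set, $\Lambda=O(\log^{d/2}(T/\delta))$, and $I_T=O(1/\mu_i)$ if $F$ grows at most linearly.
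\item[(b)] Suppose also that $\varphi$ is bounded away from zero on compact sets. Assume either that $q_{t,j}(x,l)$ does not depend on $l$, or that $q_{t,1}\ge q_0>0$ for all $t$. Then there is a mixing time depending only on $\alpha,\rho,B,\varphi$ and, in the second case, $q_0$.
\item[(c)] For i.i.d.\ switching, let $S$ be the dependence parameter of \citet{WT26}. There is a mixing time $\tau\lesssim\sqrt S$. If $\varepsilon$ is standard Gaussian and $f_j^*(x)=x/2$ for all $j$, then $S\ge T^2/4$, whereas $\tau$ can be chosen independent of $T$.
\end{enumerate}
\end{claim}
Appendix \ref{app:dyn} contains the proof. The first case of (b) covers every deterministic schedule and every time-varying state feedback.

\subsection{Main results}
Fix a reference function $f^\circ\in\F$; when $f_i^*\in\F$, take $f^\circ=f_i^*$. Let $m=\lceil\mu_i\rceil$, and let $x_1,\dots,x_m\sim\nu_i$ and $\omega_1,\dots,\omega_m\sim N(0,I_d)$ all be independent. The local Gaussian complexity is
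\[
\mathcal G_i(r):=\E\sup_{f\in\F,\ \|f-f^\circ\|_i\le r}\ \frac1m\sum_{j=1}^m\langle\omega_j,f(x_j)-f^\circ(x_j)\rangle\,\one\{x_j\in\BT\}.
\]

\begin{theorem}[Risk of ERM]\label{thm:erm}
There are universal constants $c_0,C>0$ with the following property. Let Assumptions \ref{ass:density} to \ref{ass:env} hold, and let $r_i>0$ satisfy
\begin{equation}\label{eq:radius}
(M_T+\sigma)\,\mathcal G_i(r)\le c_0r^2\qquad\text{for all }r\ge r_i .
\end{equation}
Then, with probability at least $1-7\delta$,
\begin{equation}\label{eq:main}
\risk(\widehat f_i)\le3\|f^\circ-f_i^*\|_i^2+r_i^2+C\,\frac{\Mb^2D_i}{\mu_i}+I_T .
\end{equation}
If $\F$ is convex and $f^\circ$ minimizes $\|f-f_i^*\|_i$ over $\F$, the factor $3$ can be replaced by $1$.
\end{theorem}

Condition \eqref{eq:radius} is the fixed point condition for regression with $\mu_i$ independent observations \citep{BBM05,Kol06}. It involves the process only through $\mu_i$, $\nu_i$ and the localizing set. Temporal dependence enters \eqref{eq:main} only through $D_i$. For i.i.d.\ switching,
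\[
\frac{D_i}{\mu_i}\le C_0\,\Lambda\log^3(T\Lambda/\delta)\Big(\frac1{Tp_i}+\frac\tau T\Big).
\]
In particular, for a mode with $p_i\le1/\tau$ the mixing time disappears from the bound.

In Theorem 2 of \citet{WT26}, by comparison, $S$ multiplies every entropy in the critical radius equation, and that equation forces $(r^*)^2\gtrsim M_T^2S/\mu_i$. For the system in Claim \ref{cl:stab}(c), their bound therefore does not tend to zero. It also contains a separate term $\mu_i^{-1/2}\log(e/\delta)$. Under the conditions of Claim \ref{cl:stab}(a) and (b), the last two terms of \eqref{eq:main} are of order $\mu_i^{-1}$ up to logarithms.

Theorem \ref{thm:erm} is proved in Section \ref{sec:erm} as a consequence of a statement about the data alone. Two consecutive transitions share a state, which independent pairs never do, so we first separate them. Let $(\zeta_t)_{t\ge0}$ be a random walk on $\mathbb Z/3\mathbb Z$, independent of the system, with $\zeta_0$ uniform and with fair steps $\pm1$. For each colour $a\in\mathbb Z/3\mathbb Z$, define the unordered sample
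\[
\Xi_a:=\sum_{t=1}^{T-1}\one\{s(t+1)=i,\ \zeta_t=a\}\,\dirac_{(X_t,X_{t+1})},
\]
viewed as a counting measure. The three samples partition the transitions of mode $i$ after time $0$. Let $\Xi^*$ be an unordered sample of independent draws from $Q_i$, whose size is Poisson with mean $\mu_i/3$.

\begin{theorem}[Comparison with an independent sample]\label{thm:compare}
Under Assumption \ref{ass:density} alone, for every colour $a$ and every measurable function $\phi$ with values in $[0,1]$,
\begin{equation}\label{eq:compare}
\E\,\phi(\Xi_a)\le e^{D_i}\,\E\,\phi(\Xi^*)+\delta .
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:compare}. The following four corollaries are proved in Section \ref{sec:cor}.

\begin{corollary}[Arbitrary estimators]\label{cor:any}
Let Assumption \ref{ass:density} hold, and let $\mu_i\ge48D_i$ and $k=\lfloor\mu_i/6\rfloor$. Suppose that a possibly randomized procedure, given $k$ independent draws from $Q_i$, returns an output in a set $\mathcal A$ with probability at least $1-\delta e^{-D_i}$. Run it on $k$ pairs drawn at random without replacement from $\Xi_0$. With probability at least $1-3\delta$, there are enough pairs and the output lies in $\mathcal A$.
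\end{corollary}

So a guarantee of the form $r_k^2+C\log(1/\delta)/k$ for independent data becomes $r_k^2+C(D_i+\log(1/\delta))/k$ on the trajectory. The loss function is arbitrary, and the noise may be heavy-tailed.

Next, let $J(\epsilon):=\sup_Q\log\mathcal N(\F,\epsilon,L^2(Q))$, where $Q$ ranges over finitely supported probability measures on $\BT$. This is at most the uniform-norm entropy $J_T(\epsilon):=\log\mathcal N(\F,\epsilon,\|\cdot\|_{\infty,\BT})$ used by \citet{WT26}.

\begin{corollary}[Metric entropy]\label{cor:entropy}
For a universal constant $c_1>0$, condition \eqref{eq:radius} holds whenever
\begin{equation}\label{eq:entropy}
(M_T+\sigma)\inf_{0\le\gamma\le r_i}\Big\{\sqrt d\,\gamma+\int_\gamma^{r_i}\sqrt{\frac{J(\epsilon)}{\mu_i}}\,d\epsilon\Big\}\le c_1r_i^2 .
\end{equation}
\end{corollary}

In the next two corollaries, Assumptions \ref{ass:density} to \ref{ass:env} and \eqref{eq:drift} hold, $\BT$ is the ball of Claim \ref{cl:stab}, $F(x)\le C_F(1+\|x\|_2)$, $f_i^*\in\F$ and $\mu_i\ge1$. The factor $\plog$ may depend on $d,\sigma,\bar\varphi,\alpha,\rho,B,C_F$ and the smoothness parameters, but not on the switching rule.

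\begin{corollary}[H\"older class]\label{cor:holder}
Let the members of $\F$ have $\beta$-H\"older norm at most $\plog$ on $\BT$. If $\beta>d/2$, then with probability at least $1-7\delta$,
\begin{equation}\label{eq:holder}
\risk(\widehat f_i)\le\plog\Big(\mu_i^{-\frac{2\beta}{2\beta+d}}+\frac{\tau_i}{\mu_i}\Big).
\end{equation}
If $\beta\le d/2$, the same bound holds with $\mu_i^{-\beta/d}$ as the first term. For every $\beta>0$, \eqref{eq:holder} holds for ERM over a minimal $\mu_i^{-\beta/(2\beta+d)}$-net of $\F$ in $\|\cdot\|_{\infty,\BT}$.
\end{corollary}

The exponent in \eqref{eq:holder} is the minimax exponent for independent data \citep{Stone82}. Passing to a net is a classical remedy for rough classes; see \citet{BM93} for the difficulty it addresses. For $\beta>d/2$, the rate stated by \citet{WT26} is $(S/\mu_i)^{2\beta/(2\beta+d)}$.

\begin{corollary}[Finite pseudo-dimension]\label{cor:vc}
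Suppose each coordinate of the functions in $\F$ ranges over a class of pseudo-dimension at most $d_\F$. With probability at least $1-7\delta$,
\[
\risk(\widehat f_i)\le\plog\,\frac{d_\F+\tau_i}{\mu_i}.
\]
\end{corollary}

This covers discontinuous piecewise affine maps with a bounded number of unknown boundary hyperplanes, for which $J_T$ is infinite at small scales. It also covers linear maps, although specialized analyses give a better dependence on $d$ there.

The last result, proved in Section \ref{sec:lower}, concerns the size of the remainder.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N\ge1$ and $\tau\ge2$ be integers, let $p\in(0,1/2)$, and suppose that $\mu_1:=Tp\ge2N\tau_1$, where $\tau_1:=1+p\tau$. There are $2^N$ scalar systems with i.i.d.\ switching, $p_1=p$, uniform noise on $[-\frac12,\frac12)$ and mixing time $\tau$, which differ only in $f_1^*$. With $\F$ the set of these $2^N$ maps, one can take $\Lambda=2N+1$, $M_T=1$, $I_T=0$ and $r_1^2\lesssim N/\mu_1$. The following statements hold.
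\begin{enumerate}
\item[(a)] For every estimator $\widehat f$, one of the systems satisfies
$\Prob\big(R^{cond}_{T,1}(\widehat f)\ge\frac{N\tau_1}{128\mu_1}\big)\ge\frac1{32}$.
\item[(b)] If \eqref{eq:compare} holds for all of the systems with $\delta\le1/64$ and a number $D$ in place of $D_1$, then $D\ge N(\tau_1/384-5)$.
\item[(c)] Part (a) also holds for a family of $2^N$ systems with the same $p$, $\tau$ and $M_T$, whose noise is uniform on $\{-1,1\}$ and whose states lie in $[-1,3]$.
\end{enumerate}
\end{theorem}

Once $\tau_1$ exceeds a constant, (a) and (b) match Theorems \ref{thm:erm} and \ref{thm:compare} up to logarithms, jointly in $\Lambda$, $\tau$, $p_1$ and $T$. In (c), the state stays in a fixed interval and the mixing time multiplies $\log|\F|$. Hence no remainder that is free of the class is possible for general sub-gaussian noise.

\section{Proof of Theorem \ref{thm:erm}}\label{sec:erm}
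For $f\in\F$, define
\[
\ell_f(x,y):=\one\{x\in\BT\}\big(\|y-f(x)\|_2^2-\|y-f^\circ(x)\|_2^2\big).
\]
Assumption \ref{ass:subg} implies $\E\varepsilon=0$, so $\mathcal E(f):=\int\ell_f\,dQ_i=\|f-f_i^*\|_i^2-\|f^\circ-f_i^*\|_i^2$. We need the following version of a standard result on independent data. It is proved in Section \ref{sec:iid}.

\begin{proposition}[Independent samples]\label{prop:iid}
Under the conditions of Theorem \ref{thm:erm}, let $k\in[\mu_i/6,\mu_i]$ be a positive integer, let $v\ge1$, and put $r^2=\max\{r_i^2,C_1\Mb^2v/\mu_i\}$ for a large universal constant $C_1$. If $z_1,\dots,z_k$ are independent draws from $Q_i$, then with probability at least $1-8e^{-v}$,
\begin{equation}\label{eq:good}
\Big|\frac1k\sum_{j=1}^k\ell_f(z_j)-\mathcal E(f)\Big|\le\frac14\max\{\|f-f^\circ\|_i^2,r^2\}\qquad\text{for all }f\in\F.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
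Since $\risk(\widehat f_i)\le\|\widehat f_i-f_i^*\|_i^2+I_T\le M_T^2+I_T$, we may assume $\mu_i\ge48D_i$. Take $v=2D_i$. Call an unordered sample \emph{good} if its size lies in $[\mu_i/6,\mu_i]$ and it satisfies \eqref{eq:good}. By Chernoff's bound for the Poisson law and Proposition \ref{prop:iid},
\[
\Prob(\Xi^*\text{ is not good})\le2e^{-\mu_i/24}+8e^{-2D_i}\le10e^{-2D_i}\le\delta e^{-D_i}.
\]
By Theorem \ref{thm:compare}, all three samples $\Xi_a$ are good with probability at least $1-6\delta$. Outside a further event of probability $\delta$, the states $X_0,\dots,X_{T-1}$ lie in $\BT$ and $\|\varepsilon_1\|_2^2\le C\sigma^2(d+\log(2/\delta))$. We work on the intersection of these events.

By \eqref{eq:erm}, $\sum_{t\in\mathcal I_i}\ell_{\widehat f_i}(X_t,X_{t+1})\le0$. The term $t=0$, if present, is at least $-2M_T^2-2\|\varepsilon_1\|_2^2\ge-C\Mb^2D_i$. The other terms form three good samples of total size at least $\mu_i/2$. Summing \eqref{eq:good} over these samples, weighted by their sizes, gives
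\begin{equation}\label{eq:basic}
\mathcal E(\widehat f_i)\le\tfrac14\|\widehat f_i-f^\circ\|_i^2+\tfrac14r_i^2+C\Mb^2D_i/\mu_i .
\end{equation}
Insert $\|\widehat f_i-f^\circ\|_i^2\le2\|\widehat f_i-f_i^*\|_i^2+2\|f^\circ-f_i^*\|_i^2$ and rearrange to obtain \eqref{eq:main}. If $f^\circ$ is the projection of $f_i^*$ on a convex class, then $\|\widehat f_i-f^\circ\|_i^2\le\mathcal E(\widehat f_i)$. In that case \eqref{eq:basic} gives $\mathcal E(\widehat f_i)\le r_i^2/3+C\Mb^2D_i/\mu_i$, which is the last assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:compare}}\label{sec:compare}
The idea is to imitate the trajectory by taking its transitions one at a time from an independent sample, and to bound the likelihood ratio between the real process and the imitation. The use of a Poisson reservoir comes from \citet{PT15}. The accounting is that of sequential importance sampling, and is related to the entropy bound on permanents of \citet{Rad97}. We weight each point of the reservoir by the inverse of the expected \emph{future} occupation density at that point. With this choice the effect of non-stationarity telescopes.

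\medskip
\textit{Step 1: Conditional densities.}
Fix a colour $a$ and put $n=T-1$. On $\mathsf Z:=\BT\times\R^d$, define
\[
\lambda(dx,dy):=\bar\varphi\,\varphi(y-f_i^*(x))\,dx\,dy,\qquad\text{so that }\lambda(\mathsf Z)\le\Lambda .
\]
Integrals without a specified measure are with respect to $\lambda$. For $1\le t\le n$, let $Z_t=(X_t,X_{t+1})$ if $\zeta_t=a$, $s(t+1)=i$ and $X_t\in\BT$. Otherwise let $Z_t=\dagger$, a symbol meaning that no point is recorded. Put $Z_0=\dagger$. By convention, $\dirac_\dagger=0$, and a summand evaluated at $\dagger$ is zero.

The $\sigma$-fields
\[
\mathcal H_t:=\sigma\big(X_0,\dots,X_t,\ s(1),\dots,s(t+1),\ \zeta_0,\dots,\zeta_t,\ Z_t\big)
\]
form a filtration. If $\zeta_{t-1}=a$, then $\zeta_t\ne a$ and $Z_t=\dagger$. If $\zeta_{t-1}\ne a$, then $Z_{t-1}=\dagger$, so $\varepsilon_t$ still has density $\varphi$ given $\mathcal H_{t-1}$, and $\zeta_t=a$ with probability $1/2$. Hence the conditional law of $Z_t$ given $\mathcal H_{t-1}$, restricted to $\mathsf Z$, has $\lambda$-density
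\[
\kappa_t(x,y)=\frac{\one\{\zeta_{t-1}\ne a\}}{2\bar\varphi}\,\varphi\big(x-f^*_{s(t)}(X_{t-1})\big)\,q_{t,i}(x,s(t)).
\]
It satisfies
\begin{equation}\label{eq:kappa}
0\le\kappa_t\le\bar q_t,\qquad\int\kappa_t\le\bar q_t .
\end{equation}
Let $\pi_t(z):=\E\kappa_t(z)$, which is the density of $Z_t$ on $\mathsf Z$, and let $g:=\sum_{t=1}^n\pi_t$. Put $\Xi:=\sum_{t=1}^n\dirac_{Z_t}$, and let $\Pi$ be a Poisson process with intensity $g\lambda$.

Definition \ref{def:loc} gives $\Prob(\Xi\ne\Xi_a)\le\delta/2$. The sample $\Xi^*$ is a Poisson process with intensity $(\mu_i/3)Q_i$. This intensity exceeds $g\lambda$ by a non-negative measure of mass at most $(1+\delta/2)/3\le1$, coming from $t=0$ and from states outside $\BT$. So $\Xi^*$ is the superposition of a copy of $\Pi$ and an independent process that is empty with probability at least $e^{-1}$. Therefore
\begin{equation}\label{eq:reduce}
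\E\phi(\Xi_a)\le\E\phi(\Xi)+\delta/2,\qquad\E\phi(\Pi)\le e\,\E\phi(\Xi^*).
\end{equation}

\textit{Step 2: Blocks and weights.}
Set
\[
\eta:=\frac{\delta}{80T^2\Lambda},\qquad u:=\log(1/\eta)\ge6,\qquad b:=\tau\lceil2u+4\rceil .
\]
Divide $\{1,\dots,n\}$ into consecutive blocks $\mathcal T_1,\mathcal T_2,\dots$ of length $b$, the last one possibly shorter. Define
\[
w:=u+2\max_k\sum_{t\in\mathcal T_k}\bar q_t,\qquad c:=25uw .
\]
A block is covered by at most $3u$ windows of length $\tau$, so $w\le6u\tau_i$. Also $w\le u+2T\le2Tu$, so $c\Lambda\le50T\Lambda u^2\le\eta^{-2}$. For $1\le t\le n+1$, define the deterministic functions
\[
g_t:=c+\sum_{l=t}^n\pi_l,\qquad\psi_t:=\sqrt{c/g_t}\le1 .
\]
They satisfy $g_1\ge g_2\ge\dots\ge g_{n+1}=c$. Since $\pi_t/g_t=1-g_{t+1}/g_t\le\log(g_t/g_{t+1})$, we have
\begin{equation}\label{eq:telescope}
\sum_{t<l}\frac{\pi_t}{g_t}\le\log\frac{g_1}{g_l}\le u\quad(l\le n+1),\qquad\sum_{t=1}^n\int\psi_t^2\pi_t\le c\Lambda u .
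\end{equation}
This is a potential argument of the kind used by \citet{Xie23}, run backwards in time.

\medskip
\textit{Step 3: Change of measure.}
Almost surely, $g(Z_l)>0$ whenever $Z_l\ne\dagger$. We can therefore define
\[
\mathcal L:=\sum_{t=1}^n\int(\pi_t-\kappa_t)+\sum_{l=1}^n\Big[\log\frac{g_l}{g}+\sum_{t\le l}\frac{\kappa_t}{g_t}\Big](Z_l).
\]

\begin{lemma}[Change of measure]\label{lem:change}
For every measurable $\phi\ge0$, $\ \E[\phi(\Xi)e^{-\mathcal L}]\le\E\phi(\Pi)$.
\end{lemma}

For $\phi$ with values in $[0,1]$ and any number $D$, the lemma gives
\begin{equation}\label{eq:split}
\E\phi(\Xi)\le e^D\,\E\phi(\Pi)+\Prob(\mathcal L>D).
\end{equation}
It remains to bound $\mathcal L$ with high probability.

\medskip
\textit{Step 4: Decomposition of $\mathcal L$.}
For $l\in\mathcal T_k$, let
\[
H_l:=\sum_{t\in\mathcal T_1\cup\dots\cup\mathcal T_{k-2}}\frac{\kappa_t-\pi_t}{g_t}.
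\]
The indices $t\le l$ that are missing from this sum lie in two blocks. By \eqref{eq:kappa}, they contribute at most $w/g_l\le\psi_l^2$ to $\sum_{t\le l}\kappa_t/g_t$. Together with \eqref{eq:telescope}, this gives the pointwise bound
\begin{equation}\label{eq:pointwise}
\log\frac{g_l}g+\sum_{t\le l}\frac{\kappa_t}{g_t}\le\log\frac{g_1}g+\psi_l^2+H_l .
\end{equation}
For $t\in\mathcal T_j$, the sum of $\pi_l$ over the blocks $\mathcal T_{j+2},\mathcal T_{j+3},\dots$ equals $g_t-c_t$, for a function $c_t$ with $c\le c_t\le c+w\le2c$. Exchanging the sums over $t$ and $l$, and then using $\kappa_t\ge0$ and \eqref{eq:telescope}, we get
\[
\sum_t\int(\pi_t-\kappa_t)+\sum_l\int H_l\pi_l=\sum_t\int(\pi_t-\kappa_t)\frac{c_t}{g_t}\le2\sum_t\int\psi_t^2\pi_t\le2c\Lambda u .
\]
Combining this with \eqref{eq:pointwise} yields
\begin{equation}\label{eq:decomp}
\mathcal L\le2c\Lambda u+\underbrace{\sum_l\log\frac{g_1}{g}(Z_l)}_{E_1}+\underbrace{\sum_l\psi_l^2(Z_l)}_{E_2}+\underbrace{\sum_l\Big(H_l(Z_l)-\int H_l\pi_l\Big)}_{E_3}.
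\end{equation}

\textit{Step 5: Concentration.}
Let $\overline W_t=(W_t,\zeta_t)$, and put
\[
\mathsf V_k:=(\overline W_{t-1},\overline W_t,\overline W_{t+1})_{t\in\mathcal T_k},\qquad\mathsf P_k:=(\mathsf V_1,\dots,\mathsf V_{k-2}).
\]
For $l\in\mathcal T_k$, the pair $(\kappa_l,Z_l)$ is a function of $\mathsf V_k$, and $H_l$ is a function of $\mathsf P_k$. Let $\Delta_k$ be the total variation distance between the conditional law of $\mathsf V_k$ given $\mathsf P_k$ and its unconditional law. Then $\Delta_1=\Delta_2=0$. For $k\ge3$, the first time in $\mathsf V_k$ comes $b-1$ steps after the last time in $\mathsf P_k$. After $j$ steps, the colour walk is within $2^{-j}$ of the uniform law in total variation. So the Markov property gives
\begin{equation}\label{eq:Delta}
\E\Delta_k\le2e^{-(b-1)/\tau}+2^{-(b-1)}\le3e^{-(b-1)/(2\tau)}\le\eta .
\end{equation}

\begin{lemma}[Pointwise fluctuations]\label{lem:H}
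For every $l$ and every $z\in\mathsf Z$, $\ \Prob(|H_l(z)|>\psi_l(z))\le10n\eta$.
\end{lemma}

\begin{lemma}[Sums over the sample]\label{lem:sum}
For each $k$ and $l\in\mathcal T_k$, let $h_l:\mathsf Z\to[-1,1]$ be a random function determined by $\mathsf P_k$. With probability at least $1-6n\eta$,
\[
\sum_lh_l(Z_l)\le\sum_l\int(h_l+h_l^2)\pi_l+c .
\]
\end{lemma}

We now bound the three terms in \eqref{eq:decomp}.

\emph{The term $E_1$.} The expected number of points of $\Xi$ in $\{g<\eta/\Lambda\}$ is at most $\eta$. Outside this set, $x:=c/g\le\eta^{-3}$. The inequality $\log(1+x)\le x$ is equivalent to the first inequality in
\[
\log\frac{g_1}g=\log(1+x)\le\frac x{1+x}\big(1+\log(1+x)\big)\le4u\,\psi_1^2 .
\]
Moreover, $\sum_l\int\psi_1^2\pi_l=\int cg/g_1\le c\Lambda$. Lemma \ref{lem:sum} with $h_l=\psi_1^2$ gives $E_1\le4u(2c\Lambda+c)\le12c\Lambda u$, except with probability $(6n+1)\eta$.

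\emph{The term $E_2$.} Lemma \ref{lem:sum} with $h_l=\psi_l^2$ and \eqref{eq:telescope} give $E_2\le3c\Lambda u$, except with probability $6n\eta$.

\emph{The term $E_3$.} Let $\widetilde H_l$ be $H_l$ clipped to $[-\psi_l,\psi_l]$. By \eqref{eq:Delta}, replacing $Z_l$ with a copy independent of $H_l$ changes probabilities by at most $\eta$. Lemma \ref{lem:H} then shows that $H_l(Z_l)=\widetilde H_l(Z_l)$ for all $l$, except with probability $11n^2\eta$.

By \eqref{eq:telescope}, $H_l\ge-u$, so $\widetilde H_l-H_l\le u\,\one\{H_l<-\psi_l\}$. Lemma \ref{lem:H} and Markov's inequality give $\sum_l\int(\widetilde H_l-H_l)\pi_l\le u$, except with probability $10n^2\eta$. Finally, apply Lemma \ref{lem:sum} with $h_l=\widetilde H_l$, and use $\widetilde H_l^2\le\psi_l^2$ and \eqref{eq:telescope}. Outside a further event of probability $6n\eta$, we obtain $E_3\le c\Lambda u+c+u\le3c\Lambda u$.

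\medskip
\textit{Step 6: Conclusion.}
The exceptional probabilities add up to at most $40n^2\eta\le\delta/2$. On the remaining event,
\[
\mathcal L\le20c\Lambda u=500\Lambda wu^2\le3000\,\Lambda\tau_iu^3\le D_i-1,
\]
provided $C_0$ is large enough. Inequalities \eqref{eq:split}, with $D=D_i-1$, and \eqref{eq:reduce} now give \eqref{eq:compare}. \qed

\subsection{Proof of Lemma \ref{lem:change}}
Let $\mathbb L$ be the measure on finite counting measures $\xi$ on $\mathsf Z$ given by
\[
\int\chi\,d\mathbb L=\sum_{k\ge0}\frac1{k!}\int\chi(\dirac_{z_1}+\dots+\dirac_{z_k})\,\lambda^{\otimes k}(dz).
\]
The term $k=0$ is $\chi(0)$. By symmetry of $\lambda^{\otimes k}$, every measurable $h\ge0$ satisfies Mecke's identity
\begin{equation}\label{eq:mecke}
\iint h(z,\xi+\dirac_z)\,\lambda(dz)\,\mathbb L(d\xi)=\iint h(z,\xi)\,\xi(dz)\,\mathbb L(d\xi).
\end{equation}
Put $\Xi_{\ge t}=\sum_{l\ge t}\dirac_{Z_l}$, and define
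\[
U_t(\xi):=\int\frac{\kappa_t}{g_t}\,d\xi-\int\kappa_t,\qquad
Y_t:=e^{-U_t(\Xi_{\ge t})}\times\begin{cases}1/g_t(Z_t),&Z_t\ne\dagger,\\1,&Z_t=\dagger.\end{cases}
\]
The random function $U_t$ is $\mathcal H_{t-1}$-measurable. We show by backward induction that, for every $\mathcal H_{t-1}$-measurable random function $\chi\ge0$,
\begin{equation}\label{eq:induction}
\E\Big[\chi(\Xi_{\ge t})\prod_{l=t}^nY_l\ \Big|\ \mathcal H_{t-1}\Big]\le\int\chi\,d\mathbb L .
\end{equation}
For $t=n+1$, this says $\chi(0)\le\int\chi\,d\mathbb L$, which is true. Assume it for $t+1$, and write $\chi'=\chi e^{-U_t}$. Condition on $\mathcal H_t$, and apply the hypothesis to the function $\xi\mapsto\chi'(\xi+\dirac_{Z_t})/g_t(Z_t)$, read as $\chi'(\xi)$ when $Z_t=\dagger$. Then average over $Z_t$ given $\mathcal H_{t-1}$. The left side of \eqref{eq:induction} is at most
\[
\int\Big[\Big(1-\int\kappa_t\Big)\chi'(\xi)+\int\frac{\kappa_t(z)}{g_t(z)}\chi'(\xi+\dirac_z)\,\lambda(dz)\Big]\mathbb L(d\xi)
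=\int\chi\,e^{-U_t}(1+U_t)\,d\mathbb L\le\int\chi\,d\mathbb L,
\]
where the equality is \eqref{eq:mecke}. This proves \eqref{eq:induction}.

The law of $\Pi$ has $\mathbb L$-density $e^{-\int g}\prod_{z\in\xi}g(z)$. In \eqref{eq:induction}, take $t=1$ and let $\chi$ be $\phi$ times this density. The right side is $\E\phi(\Pi)$. Since $\sum_tU_t(\Xi_{\ge t})=\sum_l\sum_{t\le l}(\kappa_t/g_t)(Z_l)-\sum_t\int\kappa_t$, the random variable on the left is $\phi(\Xi)e^{-\mathcal L}$. \qed

\subsection{Proofs of Lemmas \ref{lem:H} and \ref{lem:sum}}
Both lemmas follow from one inequality for blocks. Let $A_k\in[-1,1]$ be a function of $(\mathsf P_k,\mathsf V_k)$. Write $\E_k^*$ for integration over an independent copy of $\mathsf V_k$ with $\mathsf P_k$ held fixed. We claim that, with probability at least $1-5n\eta$,
\begin{equation}\label{eq:block}
\sum_kA_k\le\sum_k\E_k^*[A_k+A_k^2]+3u .
\end{equation}
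Indeed, $e^x\le1+x+x^2\le3$ on $[-1,1]$, so
\[
\E[e^{A_k}\mid\mathsf P_k]\le1+\E_k^*[A_k+A_k^2]+3\Delta_k\le\exp\big(\E_k^*[A_k+A_k^2]+3\Delta_k\big).
\]
The variable $A_k$ is determined by $\mathsf P_{k+2}$. Hence the sum of $A_k-\E_k^*[A_k+A_k^2]-3\Delta_k$ over odd $k$ has exponential moment at most one, and so does the sum over even $k$. Each sum exceeds $u$ with probability at most $\eta$. By \eqref{eq:Delta}, $3\sum_k\Delta_k\le1$ except with probability $3n\eta$. This proves \eqref{eq:block}.

\begin{proof}[Proof of Lemma \ref{lem:H}]
Let $l\in\mathcal T_k$, and evaluate all functions at $z$. For $j\le k-2$, let $\Sigma_j=\sum_{t\in\mathcal T_j}\kappa_t/g_t$, so that $H_l=\sum_j(\Sigma_j-\E\Sigma_j)$. By \eqref{eq:kappa},
\[
0\le\Sigma_j\le\frac{w}{\min_{t\in\mathcal T_j}g_t}\le\frac w{g_l}.
\]
Within a block, $g_t$ changes by at most $w\le c$, and hence by at most a factor two. It follows that
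\[
\sum_j\E\Sigma_j^2\le2w\sum_{t<l}\frac{\pi_t}{g_t^2}\le2w\sum_{t<l}\Big(\frac1{g_{t+1}}-\frac1{g_t}\Big)\le\frac{2w}{g_l}.
\]
Let $\theta=\sqrt{ug_l/w}$ and $A_j=\pm\theta(\Sigma_j-\E\Sigma_j)$ for $j\le k-2$, with $A_j=0$ otherwise. Then $|A_j|\le\sqrt{uw/g_l}\le1$ and $\sum_j\E A_j^2\le2u$. Using \eqref{eq:block} for both signs gives $|H_l|\le5u/\theta=\psi_l$, except with probability $10n\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $n_k$ be the number of $l\in\mathcal T_k$ with $Z_l\ne\dagger$. By \eqref{eq:kappa} and successive conditioning, $\E e^{n_k}\le\prod_{t\in\mathcal T_k}(1+2\bar q_t)\le e^{w-u}$. So $\Prob(n_k>w)\le\eta$. Take
\[
A_k=\frac{\one\{n_k\le w\}}{w}\sum_{l\in\mathcal T_k}h_l(Z_l)\in[-1,1].
\]
The Cauchy--Schwarz inequality gives $wA_k^2\le\sum_{l\in\mathcal T_k}h_l^2(Z_l)$. Consequently,
\[
w\,\E_k^*[A_k+A_k^2]\le\sum_{l\in\mathcal T_k}\int(h_l+h_l^2)\pi_l+|\mathcal T_k|\eta .
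\]
All the indicators equal one except with probability $n\eta$. Multiply \eqref{eq:block} by $w$ and use $n\eta+3uw\le c$.
\end{proof}

\section{Proof of Proposition \ref{prop:iid}}\label{sec:iid}
For $y=f_i^*(x)+\varepsilon$ and $f,f'\in\F$,
\[
(\ell_f-\ell_{f'})(x,y)=\one\{x\in\BT\}\,\big\langle(f-f')(x),\ (f+f'-2f_i^*)(x)-2\varepsilon\big\rangle .
\]
Given $x$, this variable has sub-gaussian norm at most $C(M_T+\sigma)\|(f-f')(x)\|_2\one\{x\in\BT\}$. For $\varrho>0$, let $G(\varrho)$ be the supremum of the left side of \eqref{eq:good} over all $f\in\F$ with $\|f-f^\circ\|_i\le\varrho$.

Symmetrize with random signs, condition on the design points, and apply Theorem \ref{thm:tools}(a). The index set contains $f^\circ$ and $\ell_{f^\circ}=0$, so the absolute value costs only a factor two. By Jensen's inequality, the expected Gaussian supremum of the unnormalized sum does not decrease when the number of terms grows from $k$ to $m\le12k$. Hence
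\[
\E G(\varrho)\le C(M_T+\sigma)\,\mathcal G_i(\varrho).
\]
On the same index set, $\int\ell_f^2\,dQ_i\le C(M_T+\sigma)^2\varrho^2$ and $|\ell_f-\mathcal E(f)|\le2M_T^2+4M_T\|\varepsilon\|_2$. The maximum of $k\le T$ copies of $\|\varepsilon\|_2$ has $\psi_1$-norm at most $C\sigma\sqrt{d+\log T}$.

For $j\ge0$, put $\varrho_j=2^jr$. By Theorem \ref{thm:tools}(b), with probability at least $1-4e^{-4^jv}$,
\[
G(\varrho_j)\le C\Big[(M_T+\sigma)\mathcal G_i(\varrho_j)+\Mb\varrho_j\sqrt{\frac{4^jv}{\mu_i}}+\frac{\Mb^24^jv}{\mu_i}\Big]
\le C\big(c_0+C_1^{-1/2}+C_1^{-1}\big)\varrho_j^2\le\frac{\varrho_j^2}{16},
\]
once $c_0$ is small and $C_1$ is large. The failure probabilities sum to at most $8e^{-v}$. Given $f$, choose the smallest $j$ with $\|f-f^\circ\|_i\le\varrho_j$. Then $\varrho_j\le2\max\{\|f-f^\circ\|_i,r\}$, and \eqref{eq:good} follows. \qed

\section{Proof of Corollaries}\label{sec:cor}
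\subsection{Proof of Corollary \ref{cor:any}}
Let $\phi(\xi)=1$ if $\xi$ has fewer than $k$ points. Otherwise, let $\phi(\xi)$ be the probability that the procedure misses $\mathcal A$ when run on $k$ points drawn from $\xi$ without replacement. Given that $\Xi^*$ has at least $k$ points, such draws from $\Xi^*$ are independent with law $Q_i$. So $\E\phi(\Xi^*)\le e^{-\mu_i/24}+\delta e^{-D_i}\le2\delta e^{-D_i}$, and Theorem \ref{thm:compare} gives $\E\phi(\Xi_0)\le3\delta$. \qed

\subsection{Proof of Corollary \ref{cor:entropy}}
Since $J$ is non-increasing, the infimum in \eqref{eq:entropy} equals $\Phi(r_i)$, where
\[
\Phi(r):=\int_0^r\sqrt{\min\{d,J(\epsilon)/\mu_i\}}\,d\epsilon .
\]
This function is concave and non-decreasing with $\Phi(0)=0$, so $\Phi(r)/r$ is non-increasing. Fix $r\ge r_i$ and set
\[
\widehat r^{\,2}:=\sup_{\|f-f^\circ\|_i\le r}\frac1m\sum_{j=1}^m\|(f-f^\circ)(x_j)\|_2^2\,\one\{x_j\in\BT\}.
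\]
The squared norm is $4M_T$-Lipschitz on the ball of radius $2M_T$. Symmetrization and Theorem \ref{thm:tools}(a) therefore give $\E\widehat r^{\,2}\le r^2+CM_T\mathcal G_i(r)$. Apply Theorem \ref{thm:tools}(c) in $\R^{md}$ given the design, and then Jensen's inequality:
\[
\mathcal G_i(r)\le C\,\E\Phi(\widehat r)\le C\,\Phi\Big(\sqrt{r^2+CM_T\mathcal G_i(r)}\Big)\le C\,\frac{\Phi(r_i)}{r_i}\sqrt{r^2+CM_T\mathcal G_i(r)} .
\]
By \eqref{eq:entropy}, the finite number $x=(M_T+\sigma)\mathcal G_i(r)/r^2$ satisfies $x\le Cc_1\sqrt{1+Cx}$. For small enough $c_1$, this forces $x\le c_0$. \qed

\subsection{Proof of Corollaries \ref{cor:holder} and \ref{cor:vc}}
By Claim \ref{cl:stab}(a), $\Lambda$ and $\Mb$ are at most $\plog$, and $I_T=O(1/\mu_i)$. So the last two terms of \eqref{eq:main} are at most $\plog\,\tau_i/\mu_i$. It remains to solve \eqref{eq:entropy}.

For the H\"older class, $J(\epsilon)\le J_T(\epsilon)\le\plog\,\epsilon^{-d/\beta}$ by \citet[Theorem 2.7.1]{VW96}, and $J(\epsilon)=0$ for $\epsilon>M_T$.
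\begin{itemize}
\item If $\beta>d/2$, take $\gamma=0$. The left side of \eqref{eq:entropy} is at most $\plog\,\mu_i^{-1/2}r_i^{1-d/(2\beta)}$, so $r_i^2=\plog\,\mu_i^{-2\beta/(2\beta+d)}$ is admissible.
\item If $\beta\le d/2$, take $\gamma=\min\{r_i,\mu_i^{-\beta/d}\}$. The left side is at most $\plog\,\mu_i^{-\beta/d}$, so $r_i^2$ of this order is admissible.
\item Let $\epsilon=\mu_i^{-\beta/(2\beta+d)}$, and apply Theorem \ref{thm:erm} to a minimal $\epsilon$-net contained in $\F$. Choose $f^\circ$ in the net with $\|f^\circ-f_i^*\|_i\le\epsilon$. The entropy of the net is at most $\plog\,\epsilon^{-d/\beta}$ at every scale. So $r_i^2=\plog\,\epsilon^{-d/\beta}/\mu_i=\plog\,\epsilon^2$ is admissible.
\end{itemize}

For Corollary \ref{cor:vc}, apply \citet[Theorem 2.6.7]{VW96} to each coordinate of $\F-f_i^*$. This gives $J(1/T)\le(d_\F+1)\plog$. With $\gamma=\min\{r_i,1/T\}$, the left side of \eqref{eq:entropy} is at most $\plog\big(1/T+r_i\sqrt{(d_\F+1)/\mu_i}\big)$. Hence $r_i^2=\plog(d_\F+1)/\mu_i$ is admissible. \qed

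\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
The argument is of the usual missing-mass type. We hide one bit in each of $N$ regions that the training trajectory is likely to miss.

\medskip
\textit{Step 1: The systems.}
For $k\in[N]$ and $j\in\{0,1\}$, let $x_{k,j}=2k-1+j$, and call $x_{k,j}+[-\frac12,\frac12)$ the cell $(k,j)$. Region $k$ is the union of its two cells. For $\theta\in\{0,1\}^N$, let $f_\theta=x_{k,j\oplus\theta_k}$ on cell $(k,j)$, where $\oplus$ is addition modulo two, and let $f_\theta=0$ outside the regions. Put
\[
h:=\frac{\tau_1}{4\mu_1}=\frac14\Big(\frac1{Tp}+\frac\tau T\Big).
\]
The hypothesis gives $Nh\le1/8$ and $\tau\le T/2$. The modes are as follows.
\begin{itemize}
\item Mode $1$ has probability $p$ and map $f_\theta$.
\item Mode $2$ has probability $1-p-1/\tau$ and map $f_{(0,\dots,0)}$.
\item The remaining modes are resets, with constant maps. The value $x_{k,j}$ has probability $h/(2\tau)$, and the value $0$ has probability $(1-Nh)/\tau$.
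\end{itemize}
Two copies driven by the same modes and noise coincide after the first reset. So $\beta_{\rm mix}(k)\le(1-1/\tau)^k$, and $\tau$ is a mixing time. The choice $\BT=[-\frac12,2N+\frac12]$ gives $\Lambda=2N+1$, $M_T=1$ and $I_T=0$. Since $J\le N\log2$, Corollary \ref{cor:entropy} allows $r_1^2\lesssim N/\mu_1$.

Modes $1$ and $2$ permute the two cells of each region. By induction, $X_t$ lies in any given cell with probability $\frac h2(1-(1-1/\tau)^t)$, and its position within the cell is determined by $\varepsilon_t$. Thus $\nu_1$ does not depend on $\theta$. It gives each region a mass between $h(1-\tau/T)\ge h/2$ and $h$.

\medskip
\textit{Step 2: Proof of (a).}
Draw $\theta$ uniformly. The likelihood of the data involves $\theta_k$ only through transitions of mode $1$ that start in region $k$. The expected number of these is at most $Tph$. Such a transition also requires a reset into region $k$, and the expected number of those is $Th/\tau$. Since $\min\{Tph,Th/\tau\}\le1/2$, there is no such transition with probability at least $1/2$. In that case $\theta_k$ is uniform given the data, and any estimate has conditional mean squared error at least $1/4$ at each point of region $k$.

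Clip $\widehat f$ to $[x_{k,0},x_{k,1}]$ on region $k$, and let $L$ be the resulting squared error integrated against $\nu_1$ over the regions. Then $L\le R^{cond}_{T,1}(\widehat f)$, $L\le Nh$, and $\E L\ge N\cdot\frac12\cdot\frac14\cdot\frac h2=Nh/16$. Therefore $\Prob(L\ge Nh/32)\ge1/32$. This holds on average over $\theta$, hence for some $\theta$. As $Nh/32=N\tau_1/(128\mu_1)$, part (a) follows. The argument also covers randomized estimators.

\medskip
\textit{Step 3: Proof of (b).}
Consider the estimator that reads $\theta_k$ from any pair of its sample that starts in region $k$, and guesses $0$ if there is none. Its risk is at least $\epsilon:=N\tau_1/(128\mu_1)$ only if some union of regions of mass at least $\epsilon$ contains no design point. For $\Xi^*$, this has probability at most $2^Ne^{-\mu_1\epsilon/3}$. Run the estimator on $\Xi_0$. Part (a) and \eqref{eq:compare} give
\[
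\tfrac1{32}\le e^D\,2^Ne^{-N\tau_1/384}+\tfrac1{64}.
\]
Hence $D\ge N\tau_1/384-N\log2-\log64\ge N(\tau_1/384-5)$.

\medskip
\textit{Step 4: Proof of (c).}
Take $x_{k,j}=j+k/(N+1)$ and cells $x_{k,j}+\{-1,1\}$. The cells are disjoint, avoid $\{-1,0,1\}$ and lie in $[-1,3]$, and $x_{k,1}-x_{k,0}=1$. The mixing bound, the computation of $\nu_1$ and Step 2 apply without change. \qed

\appendix
\section{Probabilistic Tools}\label{app:tools}
Below, $\omega$ is a standard Gaussian vector in $\R^N$, and $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the usual Orlicz norms.

\begin{theorem}\label{thm:tools}
\begin{enumerate}
\item[(a)] \textup{(Talagrand's comparison inequality; \citealp[Section 8.6]{Ver18}.)} Let $A\subset\R^N$, and let $(U_a)_{a\in A}$ be a centered process with $\|U_a-U_{a'}\|_{\psi_2}\le L\|a-a'\|_2$. Then $\E\sup_aU_a\le CL\,\E\sup_a\langle\omega,a\rangle$.
\item[(b)] \textup{\citep[Theorem 4]{Ada08}.} Let $z_1,\dots,z_k$ be i.i.d., and let $G=\sup_h|\sum_jh(z_j)|$, the supremum being over a countable class of centered functions. Put $\varsigma^2=\sup_h\E h^2(z_1)$ and $L=\|\max_j\sup_h|h(z_j)|\|_{\psi_1}$. For $v>0$, with probability at least $1-4e^{-v}$, $\ G\le2\E G+C\varsigma\sqrt{kv}+CLv$.
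\item[(c)] \textup{(Dudley's bound with a cutoff; \citealp[Theorem 5.22]{Wai19}.)} If $0\in A\subset\R^N$ and $\sup_{a\in A}\|a\|_2\le R$, then
\[
\E\sup_{a\in A}\langle\omega,a\rangle\le C\inf_{0\le\gamma\le R}\Big\{\gamma\sqrt N+\int_\gamma^R\sqrt{\log\mathcal N(A,\epsilon,\|\cdot\|_2)}\,d\epsilon\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[{\citealp[Theorem 1.3]{HM11}}]\label{thm:HM}
Let $P$ be a Markov kernel with $PV\le\rho V+B$, where $V\ge0$ and $\rho\in(0,1)$. Suppose that $P(x,\cdot)\ge\epsilon_0\nu$ whenever $V(x)\le v_0$, for some $v_0>2B/(1-\rho)$, some $\epsilon_0\in(0,1)$ and some probability measure $\nu$. There are $\theta>0$ and $\bar\rho<1$, depending only on $(\rho,B,v_0,\epsilon_0)$, such that all probability measures $\pi,\pi'$ satisfy
\[
\int(1+\theta V)\,d|\pi P-\pi'P|\le\bar\rho\int(1+\theta V)\,d|\pi-\pi'| .
\]
\end{theorem}

\section{Dynamics, stability and examples}\label{app:dyn}
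\begin{proof}[Proof of Claim \ref{cl:stab}]
(a) Iterating \eqref{eq:drift} from $V(X_0)=1$ gives $\E V(X_t)\le C_{\rho,B}$. By Markov's inequality, $\Prob(\|X_t\|_2>R_T)\le(\delta/(2T))^2$. So the ball is localizing, and its volume is $O(R_T^d)$. The Cauchy--Schwarz inequality gives
\[
\mu_iI_T\le\sum_{t<T}\E\big[F^2(X_t)\one\{\|X_t\|_2>R_T\}\big]\le\max_t\big(\E F^4(X_t)\big)^{1/2}.
\]
The right side is bounded uniformly in $T$ when $F$ grows at most linearly.

\medskip
(b) Let $v_0=4B/(1-\rho)$ and $V(x)\le v_0$. The drift condition implies that $\varepsilon$ is integrable, and absorbing its mean into the maps, we may assume that it is centered. Since $V$ is convex, Jensen's inequality and \eqref{eq:drift} give $\sum_jq_{t,j}(x,l)V(f_j^*(x))\le v_0$.

In the first case, $(X_t)$ is itself a Markov chain. The modes with $V(f_j^*(x))\le2v_0$ have total probability at least $1/2$. So the density of $X_{t+1}$ given $X_t=x$ is bounded below on the unit ball, uniformly in $t$ and in such $x$. In the second case, $V(f_1^*(x))\le v_0/q_0$. So the density of $W_{t+1}$ given $W_t=(x,l)$ is uniformly bounded below on the product of the unit ball and $\{1\}$.

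In each case, Theorem \ref{thm:HM} applies to every one-step kernel with the same constants, so the contractions can be composed. In the first case, note also that $W_{t+k}$ is obtained from $X_{t+k-1}$ by a Markov kernel. Since $\E V(X_t)\le C_{\rho,B}$, we obtain
\[
\beta_{\rm mix}(k)\le\min\{1,\ 2(1+\theta C_{\rho,B})\bar\rho^{\,k-1}\}.
\]
This is at most $2e^{-k/\tau}$ for all $k$ when $\tau$ is large enough in terms of the stated parameters.

\medskip
(c) Let $P$ be the kernel of the chain $(X_t,s(t+1))$, and let $d_k=\sup_{z,z'}\|P^k(z,\cdot)-P^k(z',\cdot)\|_\TV$. Then $S=\|\Gamma\|_2^2$, where the dependency matrix of \citet{Sam00} is the $T\times T$ upper triangular matrix with $\Gamma_{t,t+k}=\sqrt{d_k}$. The sequence $(d_k)$ is non-increasing and submultiplicative. Testing $\Gamma$ on the constant vector gives, for $k<T$,
\begin{equation}\label{eq:S}
\sqrt S\ge\sum_{j=0}^k(1-j/T)\sqrt{d_j}\ge\frac{k+1}2\sqrt{d_k}.
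\end{equation}
Take $k=\lfloor4\sqrt S\rfloor$. If $k\ge T$, use the mixing time $2T$, which is always valid. Otherwise $d_k\le1/4$, so $\beta_{\rm mix}(j)\le d_{j-1}\le4^{-\lfloor(j-1)/k\rfloor}$. In both cases there is a mixing time $\tau\lesssim\sqrt S$.

In the Gaussian example, starting points $x$ and $x'$ lead after $k$ steps to Gaussian laws with the same covariance, whose means differ by $2^{-k}(x-x')$. Hence $d_k=1$ for every $k$, and \eqref{eq:S} with $k=T-1$ gives $S\ge T^2/4$. On the other hand, for $\alpha=1/4$ we have $\E V(x/2+\varepsilon)=2^{d/2}\sqrt{V(x)}\le V(x)/2+2^{d-1}$. So \eqref{eq:drift} holds and part (b) applies.
\end{proof}

\end{document}
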